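# How Much Contraction Makes an Energy Proxy Reliable? Sharp Thresholds for Least-Defect Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

An asymmetric ReLU recurrence can be approximated by an energy model by rescaling its coordinates and discarding the skew part of its weights. A recent three-dimensional example, with contraction factor about $0.997$, shows that the rescaling with the smallest skew part can produce unbounded answer error. We determine how much contraction prevents this failure. For metrics of condition number at most $\kappa$, the critical contraction factor is exactly $2\sqrt\kappa/(1+\kappa)$ in every dimension $n\ge2\lceil\kappa^2\rceil$. At this value, the least-defect error can diverge while the unscaled proxy is exact. When the metric is fixed but otherwise unrestricted, the critical factor is
$$(1+o(1))\sqrt{\frac{80\,\mathrm e\log n}{23\,n}}.$$
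In particular, no contraction factor is safe in all dimensions. We also find the leading constant when $\kappa$ grows with $n$, outside two transition windows. The upper bounds on the error hold for arbitrary real weights and inputs. Networks with strictly positive weights match the thresholds asymptotically.

## 1 Introduction

An equilibrium network returns the fixed point of a repeated update (Bai et al., 2019; Winston & Kolter, 2020). With symmetric weights, this fixed point can be described through an energy (Hopfield, 1982; Hahnloser et al., 2003). With asymmetric weights, one can choose the coordinates in which the weights are most nearly symmetric and use the energy of their symmetric part. The result is called the *least-defect proxy*.

Anonymous (2026, Theorem 3) showed that this proxy can be arbitrarily inaccurate for the recurrence
$$x^{t+1}=[Wx^t+b]_+,\qquad W\in\mathbb R^{n\times n},\quad \|W\|_2\le q<1. \tag{1}$$
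Their family has $n=3$, a fixed metric of condition number below $3/2$, and $q\approx0.99713$. Because this contraction factor is so close to one, the example leaves open whether a moderate stability margin would make the proxy reliable.

We answer this question by locating the critical factor $q_c(n,\kappa)$, where $\kappa$ bounds the condition number of the selected metric. Below $q_c$, the error is uniformly bounded over networks and unit inputs. Above it, the error diverges along a family with one fixed metric. Our main result (Theorem 4) gives
$$q_c(n,\kappa)=\frac{2\sqrt\kappa}{1+\kappa}\quad\text{for } n\ge2\lceil\kappa^2\rceil,
\qquad
\inf_\kappa q_c(n,\kappa)\sim\sqrt{\frac{80\,\mathrm e\log n}{23\,n}}.$$

The dimension enters through a conservation law. In least-defect coordinates, the squared weights form a circulation. View the logarithms of the metric entries as heights. Rescaling amplifies the edges that point downward, and their flow must return along edges that point upward. In an $n$-unit network of norm at most one, upward flow times height gained totals at most $n/\mathrm e$. A downward edge needs a drop of about $\log n$ to affect the leading order. The best use of the available flow places the softest direction of the energy on four heights, with squared masses in the ratio $3:7:7:3$. This produces the constant $23/80$.

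The paper makes three contributions:

- **An exact threshold in the condition number.** We show that the Kantorovich ratio $2\sqrt\kappa/(1+\kappa)$ is the critical factor, and we determine the worst error below it up to an additive term depending only on $\kappa$ (Theorem 4(a) and Proposition 5). For real weights with $n=3$ and $\kappa=3/2$, the threshold is $2\sqrt6/5$.
- **A reliability bound in the dimension.** We bound the curvature that a least-defect metric can remove, whatever its condition number (Theorem 3).
- **Matching failures.** Positive networks attain this bound with its leading constant. They retain the error rates of the earlier example while their contraction factor tends to zero (Theorem 4(b) and Propositions 2 and 6).

## 2 Related Work

The closest work is Anonymous (2026), from which we take the proxy, the error measures, and the selection problem. That paper also introduces the device of scaling one balanced matrix until its symmetric part is nearly critical. Proposition 2 applies this device to a general balanced matrix. Our contribution is to solve the extremal problem that results. Earlier, Tsuchida et al. (2022) bounded the change in a contractive equilibrium under a symmetric approximation of its weights.

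Minimizing the skew part is equivalent to the Frobenius balancing of Osborne (1960). Much of the literature concerns the cost of computing this scaling (Ostrovsky et al., 2017; Cai et al., 2025). Watkins (2006) and James et al. (2014) show that balancing can harm eigenvalue and eigenvector computations. Ström (1972) and Balakrishnan & Boyd (1995) study scalings that directly minimize logarithmic or operator norms. We are not aware of an earlier sharp estimate of how much Frobenius balancing can increase these norms.

Our dimension-free curvature estimate is a known consequence of the inequality of Kantorovich (1948). The same constant relates similarity bounds to numerical radius bounds in Davidson et al. (2018). Aouichaoui & O'Loughlin (2026) describe the union of numerical ranges over all similarities of bounded condition number. In those results the similarity is free, whereas here the weights must select it by balancing. This constraint creates the dependence on dimension. We also use three classical tools: positive definite Schur multipliers (Schur, 1911), the mass-shifting argument of Motzkin & Straus (1965), and the reduction of a traceless matrix to zero diagonal (Fillmore, 1969). The appendix proves the forms we need.

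## 3 Energy Proxies and the Critical Contraction Factor

We first recall the proxy and its selection rule, and then define the threshold. Vector norms are Euclidean, logarithms are natural, and $\mathrm e$ is Euler's number.

### 3.1 The proxy and its error

Let $x^\star$ be the fixed point of (1). A *metric* is a matrix $D=\operatorname{diag}(\mathrm e^{u_1},\dots,\mathrm e^{u_n})$, and we call $u_i$ the *height* of unit $i$. Put
$$A=D^{1/2}WD^{-1/2},\quad S=\frac{A+A^\top}2,\quad K=\frac{A-A^\top}2,\quad Q=I-S,\quad c=D^{1/2}b.$$
Write $\omega(A)=\lambda_{\max}(S)$. The energy $\Psi(y)=\frac12y^\top Qy-c^\top y$ has curvature $\lambda_{\min}(Q)=1-\omega(A)$. When $Q\succ0$, its minimizer $z$ over $y\ge0$ is characterized by
$$z\ge0,\qquad Qz\ge c,\qquad z^\top Qz=c^\top z. \tag{2}$$
Equivalently, $z=[Sz+c]_+$. The proxy answer, state error, and energy penalty are
$$\widehat x_D=D^{-1/2}z,\qquad e_D(b)=\|x^\star-\widehat x_D\|,\qquad \Delta_D(b)=\Psi(D^{1/2}x^\star)-\Psi(z).$$

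### 3.2 Least-defect metrics

The rotational defect is
$$J(D)=\|K\|_F^2=\frac12\sum_{i,j}W_{ij}^2\mathrm e^{u_i-u_j}-\frac12\operatorname{tr}(W^2).$$
It is convex in $u$, and $2\,\partial J/\partial u_i$ equals the *imbalance*
$$\sigma_i(A)=\sum_j(A_{ij}^2-A_{ji}^2).$$
Thus $D$ minimizes $J$ exactly when $A$ is *balanced*, meaning that all imbalances vanish. The Hessian of $J$ is a positively weighted Laplacian of the undirected support graph. A minimizer is therefore unique up to one scalar on each connected component. These scalars affect neither $A$ nor $\widehat x_D$.

### 3.3 The threshold

For $\kappa>1$, let $\mathcal P(n,\kappa)$ consist of the pairs $(W,D)$ in dimension $n$ for which $D$ minimizes $J$ over all metrics and $\operatorname{cond}_2(D)\le\kappa$. Define
$$\mathcal E(n,q,\kappa)=\sup\{e_D(b):(W,D)\in\mathcal P(n,\kappa),\ \|W\|_2\le q,\ Q\succ0,\ \|b\|\le1\},$$
$$q_c(n,\kappa)=\inf\{q\in(0,1):\mathcal E(n,q,\kappa)=\infty\},$$
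with $\inf\varnothing=1$. We will compute $q_c$ through
$$\Gamma(n,\kappa)=\sup\{\omega(A):(W,D)\in\mathcal P(n,\kappa),\ \|W\|_2\le1\}.$$
A superscript $+$ on any of these objects restricts $W$ to be entrywise nonnegative. Taking $W=D=I$ shows $\Gamma\ge\Gamma^+\ge1$. Both quantities are nondecreasing in $\kappa$. They are also nondecreasing in $n$, since isolated units can be appended at an existing height.

Throughout, we abbreviate
$$q_\kappa=\frac{2\sqrt\kappa}{1+\kappa},\qquad N=\frac{n}{\mathrm e\log n}.$$

## 4 When the Least-Defect Proxy Is Reliable

Two separate restrictions limit the loss of curvature. One comes from the condition number and applies to every metric. The other comes from balance and depends on the dimension.

### 4.1 From curvature to answer error

**Lemma 1 (Conditioning bound).** *If $\operatorname{cond}_2(D)\le\kappa$, then $\omega(A)\le\|W\|_2/q_\kappa$. If also $\|W\|_2\le q<1$ and $\mu=\lambda_{\min}(Q)>0$, then every input satisfies*
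$$e_D(b)\le\Big(\frac1{q_\kappa\mu}+\frac1{1-q}\Big)\|b\|. \tag{3}$$

The lemma combines the Kantorovich inequality with complementarity and places no condition on the active sets (Appendix A.1). For fixed $\kappa$, the error can therefore diverge only if the curvature vanishes. The next result supplies the converse.

**Proposition 2 (Reduction to balanced matrices).** *We have $q_c=1/\Gamma$ and $q_c^+=1/\Gamma^+$. If $q_c(n,\kappa)<q<1$, there are a family $W_\varepsilon=(1-\varepsilon)W_0$, $0<\varepsilon<1$, with $\|W_0\|_2\le q$, and a fixed metric $D_\star$ with $\operatorname{cond}_2(D_\star)\le\kappa$, such that:*

1. *$D_\star$ is the unique least-defect metric up to a scalar, its defect is strictly below that of $I$, and its proxy has curvature $\varepsilon$.*
2. *The identity proxy has curvature at least $1-q$ and error at most $q\|b\|/(1-q)^2$.*
3. *As $\varepsilon\downarrow0$, both $e_{D_\star}(b)$ and $\Delta_{D_\star}(b)$ are $\Theta(\varepsilon^{-1})$, uniformly on each box $[b_-,b_+]^n\subset(0,\infty)^n$. Every input law on such a box thus has $\mathbb E\,e_{D_\star}^2=\Theta(\varepsilon^{-2})$ and $\mathbb E\,\Delta_{D_\star}=\Theta(\varepsilon^{-1})$.*
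4. *If $q>q_c^+(n,\kappa)$, then $W_0$ can be chosen strictly positive. For $b>0$, the equilibrium and both proxies are then fully active, and $e_{D_\star}(b)=C_\star(b)/\varepsilon+O(1)$ with $C_\star(b)>0$.*

Appendix A.2 gives the proof. It also checks that the positive families keep the co-activation coefficient of Anonymous (2026) bounded away from zero.

A finite $\kappa$ is needed in the definition of $q_c$, because a degenerating metric can magnify the error without any loss of curvature. For example, take a directed triangle with weights $q,q,\delta$, where $0<\delta\le q$. Its balanced weights all equal $g=(q^2\delta)^{1/3}\le q$. The nonnegative matrix $M=D^{-1/2}SD^{1/2}$ has an entry $g^2/(2\delta)$, and $\widehat x_D\ge Mb$ for $b>0$. Hence $\widehat x_D$ diverges as $\delta\downarrow0$. The quantity $\inf_\kappa q_c(n,\kappa)$ excludes this effect and measures failure with a fixed metric, as in the earlier example.

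### 4.2 A bound from balance

Balancing does not increase the Frobenius norm, so $\omega(A)\le\sqrt n\,\|W\|_2$. The following theorem improves this estimate by a factor of order $\sqrt{\log n}$, with constants that will prove optimal. Set
$$\gamma_2=\frac14,\qquad\gamma_3=\frac27,\qquad\gamma_k=\frac{23}{80}\quad(k\ge4).$$

**Theorem 3 (Curvature loss under balancing).** *Let $D$ be a least-defect metric for a real matrix $W$. For every $T>0$ and integer $k\ge2$ with $\operatorname{cond}_2(D)\le\mathrm e^{kT}$,*
$$\omega(A)\le\mathrm e^{T/2}\|W\|_2+\sqrt{\frac{\gamma_k}{\mathrm eT}}\,\|W\|_F. \tag{4}$$
*With $23/80$ in place of $\gamma_k$, the bound holds for every condition number. So does*
$$\|A\|_2\le\mathrm e^{T/2}\|W\|_2+\frac{\|W\|_F}{\sqrt{\mathrm eT}}. \tag{5}$$

Balance first gives the flow budget
$$\sum_{u_i>u_j}A_{ij}^2(u_i-u_j)\le\frac{\|W\|_F^2}{\mathrm e}. \tag{6}$$
A Schur multiplier then removes all edges with drop at most $T$, at a cost of $\mathrm e^{T/2}\|W\|_2$. Applying Cauchy–Schwarz to the remaining edges leads to the maximization of $\sum_{i<j}p_ip_j/(j-i)$ over probability vectors of length $k$. The maximum is $\gamma_k$, and the optimal vectors are
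$$p^{(2)}=\tfrac12(1,1),\qquad p^{(3)}=\tfrac17(2,3,2),\qquad p^{(4)}=\tfrac1{20}(3,7,7,3). \tag{7}$$
Using five or more heights gives no further gain. Appendices A.3 and A.4 contain the details.

## 5 Where the Least-Defect Proxy Begins to Fail

We now show that the two restrictions of Section 4 determine the threshold.

**Theorem 4 (Critical contraction factor).**

*(a) For all $n$ and $\kappa>1$, we have $q_\kappa\le q_c(n,\kappa)\le q_c^+(n,\kappa)$. Moreover,*
$$q_c(n,\kappa)=q_c^+(n,\kappa)=q_\kappa\qquad\text{if }n\ge2\lceil\kappa^2\rceil.$$
*For real weights, $q_c(n,\kappa)=q_\kappa$ also holds if $n\ge2+\lceil\mathrm e\kappa\rceil(\lceil\log\kappa\rceil+1)$, or if $n\ge3$ and $\kappa\le(1+\sqrt5)/2$.*

*(b) Let $n\to\infty$ and $\kappa=\kappa_n>1$. Both $q_c(n,\kappa)$ and $q_c^+(n,\kappa)$ equal $1+o(1)$ times*
$$\begin{cases}
\max\{q_\kappa,\ 2/\sqrt N\}, & \text{if }\kappa/N^2\to0,\\[3pt]
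\sqrt{7/(2N)}, & \text{if }\kappa/N^2\to\infty\text{ and }\kappa/N^3\to0,\\[3pt]
\sqrt{80/(23N)}, & \text{if }\kappa/N^3\to\infty.
\end{cases}$$
*In particular,*
$$\inf_\kappa q_c(n,\kappa)\sim\inf_\kappa q_c^+(n,\kappa)\sim\sqrt{\frac{80\,\mathrm e\log n}{23\,n}}. \tag{8}$$

Two constructions drive the proof. The first hides the asymmetry in directions that the input does not excite. Let $m=\lceil\kappa^2\rceil$, let $\Pi=\mathbf 1\mathbf 1^\top/m$ be the $m\times m$ averaging matrix, and set
$$\overline W=\begin{pmatrix}0&\Pi\\ \theta I+(1-\theta)\Pi&0\end{pmatrix},\qquad
D_\star=\begin{pmatrix}\kappa I&0\\0&I\end{pmatrix},\qquad
\theta=\sqrt{\frac{\kappa^2-1}{m-1}}. \tag{9}$$
This matrix acts symmetrically on vectors that are constant on each block. The other directions nevertheless force the defect rule to select $D_\star$.

**Proposition 5 (Behavior at and below the threshold).** *For $W_\varepsilon=(1-\varepsilon)q_\kappa\overline W$, we have $\|W_\varepsilon\|_2<q_\kappa$, and $D_\star$ is the unique least-defect metric up to a scalar. Its proxy has curvature $\varepsilon$. Every positive input that is constant on each block satisfies*
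$$e_I(b)=0,\qquad e_{D_\star}(b)=\Theta(\varepsilon^{-1}).$$
*Furthermore, for $n\ge2\lceil\kappa^2\rceil$ and $0<q<q_\kappa$,*
$$\frac1{q_\kappa-q}-\frac1{1-q}-\frac{\sqrt\kappa}2\le\mathcal E^+(n,q,\kappa)\le\mathcal E(n,q,\kappa)\le\frac1{q_\kappa-q}+\frac1{1-q}. \tag{10}$$

The second construction nearly exhausts the budget (6). It places $k$ groups of units at heights spaced by $T$ and joins them by downward rank-one blocks. The flow returns along disjoint paths that gain about one unit of height per edge. This step size maximizes $t\mathrm e^{-t}$.

**Proposition 6 (Networks that use the flow budget).** *Let $k\in\{2,3,4\}$, $L,T>0$, and $n\ge(\mathrm eL^2+4)(T+2)$. There is a pair in $\mathcal P^+(n,\mathrm e^{(k-1)T})$ with*
$$\omega(A)\ge L\sqrt{\gamma_k},\qquad\|W\|_2\le1+L\mathrm e^{-T/2}.$$
*For $k=2$, it also satisfies $\|W\|_2\le\max\{1,L\mathrm e^{-T/2}\}$ and $\|A\|_2\ge L$.*

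Suitable choices with $T\sim\log n$ and $L^2\sim N$ match Theorem 3. The three cases of Theorem 4(b) correspond to metrics with room for two, three, or four groups. Appendices A.5–A.8 prove the constructions and the theorem.

We do not determine the leading constant in the windows $\kappa\asymp N^2$ and $\kappa\asymp N^3$. Monotonicity in $\kappa$ confines it between the neighboring values, whose ratios are $\sqrt{8/7}<1.07$ and $\sqrt{161/160}<1.004$, respectively.

## 6 Worked Instances

The following consequences are exact calculations from the results above.

### 6.1 Three units

The example of Anonymous (2026) bounds $q_c(3,3/2)$ above by approximately $0.99713$. Theorem 4 gives
$$q_c(3,3/2)=\frac{2\sqrt6}{5}\approx0.97980.$$
Our three-dimensional construction allows signed weights, and nonnegative weights reach the same threshold with six units. Every $3\times3$ skew matrix has singular values of the form $(s,s,0)$. The three-dimensional threshold is therefore unchanged if the defect is measured in any other unitarily invariant norm.

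### 6.2 A spectral constraint used in training

The classifiers of Anonymous (2026) have $n=256$ and $\|W\|_2\le0.95$, and their candidate metrics have condition number at most four. Since $q_c(256,4)=4/5$, these constraints alone do not ensure reliability. Thirty-two units already suffice for failure. With $\kappa=4$ and $b=\mathbf 1$ in Proposition 5, the values on the two blocks are
$$x^\star=\widehat x_I=\frac5{1+4\varepsilon}(1,1),\qquad
\widehat x_{D_\star}=\frac1{\varepsilon(2-\varepsilon)}\Big(\frac{3-\varepsilon}2,\ 3-2\varepsilon\Big).$$

### 6.3 Strong contraction

Inverting (8), the smallest dimension in which a fixed least-defect metric can fail at contraction factor $q$ is
$$(1+o(1))\,\frac{160\,\mathrm e}{23}\,\frac{\log(1/q)}{q^2}\qquad(q\downarrow0).$$
On the failing families, the identity proxy has error $O(q)$ for unit inputs.

The same arguments give a sharp statement about matrix balancing itself. The largest possible ratio $\|A\|_2/\|W\|_2$ between a balanced matrix and its original is $(1+o(1))\sqrt{n/(\mathrm e\log n)}$ (Appendix A.8).

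## 7 Conclusion

The failure of least-defect proxies is not confined to nearly unstable networks. For a fixed bound on the condition number and sufficiently many units, it begins exactly at the Kantorovich ratio. If any fixed metric is allowed, it begins at a contraction factor of order $\sqrt{\log n/n}$, with the constant in (8). The constants in the two transition windows remain open, as do the exact thresholds for the finite parameters not covered by Theorem 4(a).

## A Proofs of the Threshold Results

Appendices A.1 and A.2 reduce the threshold to $\Gamma$. Appendices A.3 and A.4 bound $\Gamma$ from above, and Appendices A.5–A.7 bound it from below. Appendix A.8 combines the bounds.

### A.1 Conditioning and answer error

*Proof of Lemma 1.* Let $d_-$ and $d_+$ be the extreme diagonal entries of $D$. Since $(d_+I-D)(D-d_-I)\succeq0$,
$$(d_-+d_+)\,x^\top Dx\ge\|Dx\|^2+d_-d_+\|x\|^2\ge2\sqrt{d_-d_+}\,\|x\|\,\|Dx\|.$$
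The ratio $q_\kappa$ decreases for $\kappa\ge1$, so
$$x^\top Dx\ge q_\kappa\|x\|\,\|Dx\|. \tag{11}$$
For $y=D^{1/2}x$, this gives
$$y^\top Ay=(Dx)^\top Wx\le\|W\|_2\|x\|\,\|Dx\|\le\|W\|_2\|y\|^2/q_\kappa,$$
which is the first claim.

Write $\widehat x=\widehat x_D$. By (11) and (2),
$$\mu q_\kappa\|\widehat x\|\,\|D\widehat x\|\le\mu\|z\|^2\le z^\top Qz=b^\top D\widehat x\le\|b\|\,\|D\widehat x\|.$$
Hence $\|\widehat x\|\le\|b\|/(q_\kappa\mu)$. The fixed-point equation gives $\|x^\star\|\le\|b\|/(1-q)$. The triangle inequality proves (3). ∎

### A.2 Failing families from a balanced matrix

*Proof of Proposition 2.* If $q<1/\Gamma$, every admissible pair has curvature at least $1-q\Gamma>0$. Lemma 1 then gives $\mathcal E<\infty$. Thus $q_c\ge1/\Gamma$, and likewise $q_c^+\ge1/\Gamma^+$. It remains to construct the families for $1/\Gamma<q<1$ and, with positive weights, for $1/\Gamma^+<q<1$.

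Choose $(W,D_\star)\in\mathcal P(n,\kappa)$ with $q\,\omega(A)>\|W\|_2$. Replace each $A_{ij}$ by $\pm(A_{ij}^2+\eta^2)^{1/2}$, keeping its sign and using $+$ for zero entries. Redefine $W=D_\star^{-1/2}AD_\star^{1/2}$. All imbalances remain zero, and the strict inequality persists for small $\eta>0$. The matrix now has no zero entries, and it is positive if it was nonnegative.

Rescale so that $\omega(A)=1$ and $\|W\|_2<q$. Let $p$ be a unit vector with $Sp=p$. Conjugation by a diagonal sign matrix preserves the metric, the norms, and balance, so we may assume $p\ge0$. In the positive case no conjugation is needed, by the Perron–Frobenius theorem. Call the resulting weight matrix $W_0$.

*Item 1.* The matrix $(1-\varepsilon)A$ is balanced and has connected support, so $D_\star$ is the unique minimizer up to a scalar. It is not a multiple of $I$, because $\omega(A)>\|W_0\|_2$. Its defect is therefore strictly below that of $I$. The matrix $Q_\varepsilon=I-(1-\varepsilon)S$ has smallest eigenvalue $\varepsilon$, with eigenvector $p$.

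*Item 2.* The symmetric and skew parts of $W_\varepsilon$ both have norm at most $q$. This gives the curvature bound and $\|\widehat x_I\|\le\|b\|/(1-q)$. Since ReLU is nonexpansive,
$$\|x^\star-\widehat x_I\|\le q\|x^\star-\widehat x_I\|+q\|\widehat x_I\|,$$
and the error bound follows.

*Item 3.* On a positive box, $c$ is bounded and $p^\top c$ is bounded away from zero. Multiplying $Q_\varepsilon z\ge c$ by $p^\top$ gives $\|z\|\ge p^\top z\ge p^\top c/\varepsilon$. Since $x^\star$ stays bounded, $e_{D_\star}=\Omega(\varepsilon^{-1})$. Lemma 1 gives the matching upper bound. Strong convexity and evaluation at the feasible point $(p^\top c/\varepsilon)p$ give
$$-\frac{\|c\|^2}{2\varepsilon}\le\Psi(z)\le-\frac{(p^\top c)^2}{2\varepsilon}.$$
As $\Psi(D_\star^{1/2}x^\star)$ stays bounded, $\Delta_{D_\star}=\Theta(\varepsilon^{-1})$.

*Item 4.* For positive $W_0$ and $b$, the equilibrium and both proxy answers are given by convergent positive Neumann series. The Perron eigenvalue of $S$ is simple, so $Q_\varepsilon^{-1}=pp^\top/\varepsilon+O(1)$. This proves the expansion with $C_\star(b)=\|D_\star^{-1/2}p\|\;p^\top D_\star^{1/2}b>0$. ∎

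The co-activation argument of Anonymous (2026, Appendix A.11) also carries over to the positive families. Fix an input law on a positive box with $\mathbb E[bb^\top]\succ0$. Choose positive constants with $a_-p\le c\le a_+p$ on the box and $\mathbb E[cc^\top]\succeq\lambda I$. Since $Q_\varepsilon^{-1}$ is entrywise nonnegative, $a_-p\le\varepsilon z\le a_+p$. Since $\|Q_\varepsilon\|_2\le2$, we also have $\mathbb E[zz^\top]\succeq\lambda I/4$. Every skew matrix $H$ therefore satisfies
$$\mathbb E\Big[\frac{\min_iz_i^2}{\|z\|^2}\|Hz\|^2\Big]\ge\frac{\lambda a_-^2\min_ip_i^2}{4a_+^2}\,\|H\|_F^2,$$
uniformly in $\varepsilon$.

### A.3 The optimal distribution over heights

The constants $\gamma_k$ come from the following quadratic program.

**Lemma 7.** *Let $T>0$ and $k\ge2$, and suppose $u_1,\dots,u_n$ lie in an interval of length at most $kT$. Every probability vector $p$ satisfies*
$$F(p):=\sum_{u_i-u_j>T}\frac{p_ip_j}{u_i-u_j}\le\frac{\gamma_k}T.$$

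*Proof.* Choose a maximizer of $F$ with smallest support. Suppose two support indices satisfy $|u_i-u_j|\le T$. Then $F$ contains none of the monomials $p_i^2$, $p_j^2$, $p_ip_j$, so it is affine under transfers of mass between these indices. One of them can be removed without decreasing $F$, a contradiction.

The support heights are thus more than $T$ apart, so there are at most $k$ of them. When they are sorted, the $i$th and $j$th differ by at least $|j-i|T$. It suffices to show that
$$G(p)=\sum_{i<j}\frac{p_ip_j}{j-i}\le\gamma_k$$
on the probability simplex in $\mathbb R^k$.

Take a maximizer $p$ of $G$. It has at least two positive entries. Its support is consecutive, since closing a gap strictly increases $G$. After a shift, the support is $\{1,\dots,r\}$ with $2\le r\le k$.

If $r\ge5$, let $y=(1,1,0,-1,-1,0,\dots,0)$. Then $p\pm\eta y$ are probability vectors for small $\eta>0$, and
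$$G(y)=2-\frac12-\frac13-\frac13-\frac14=\frac7{12}>0.$$
The identity $G(p+\eta y)+G(p-\eta y)=2G(p)+2\eta^2G(y)$ contradicts maximality. Hence $r\le4$.

Let $M$ be the $r\times r$ matrix with zero diagonal and off-diagonal entries $1/|i-j|$. Restricted to its support, $p$ satisfies the Lagrange condition $Mp=2G(p)\mathbf 1$. For the vectors in (7), direct multiplication gives
$$Mp^{(2)}=\tfrac12\mathbf 1,\qquad Mp^{(3)}=\tfrac47\mathbf 1,\qquad Mp^{(4)}=\tfrac{23}{40}\mathbf 1.$$
Thus $Mp^{(r)}=2\gamma_r\mathbf 1$, and in particular $G(p^{(r)})=\gamma_r$. Evaluating $p^\top Mp^{(r)}$ in two ways gives $G(p)=\gamma_r\le\gamma_k$. ∎

### A.4 Curvature loss under balancing

*Proof of Theorem 3.* Put $t_{ij}=u_i-u_j$, so that $A_{ij}=W_{ij}\mathrm e^{t_{ij}/2}$. Balance implies
$$\sum_{i,j}A_{ij}^2t_{ij}=\sum_iu_i\sigma_i(A)=0.$$
Since $t\mathrm e^{-t}\le1/\mathrm e$,
$$\sum_{t_{ij}>0}A_{ij}^2t_{ij}=\sum_{t_{ij}<0}W_{ij}^2|t_{ij}|\mathrm e^{-|t_{ij}|}\le\frac{\|W\|_F^2}{\mathrm e}.$$
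This proves (6).

Split $A=B+R$, where
$$B_{ij}=W_{ij}\,\mathrm e^{T/2}\,\mathrm e^{-|t_{ij}-T|/2}.$$
A Cauchy random variable $\xi$ of scale $1/2$ satisfies $\mathbb E\,\mathrm e^{\mathrm i\xi s}=\mathrm e^{-|s|/2}$. With the unitary matrices $U_\xi=\operatorname{diag}(\mathrm e^{\mathrm i\xi u_j})$, we can therefore write
$$B=\mathrm e^{T/2}\,\mathbb E\big[\mathrm e^{-\mathrm i\xi T}U_\xi WU_\xi^*\big].$$
It follows that $\|B\|_2\le\mathrm e^{T/2}\|W\|_2$.

For $t_{ij}\le T$ we have $R_{ij}=0$. For $t_{ij}>T$ we have $R_{ij}=A_{ij}(1-\mathrm e^{T-t_{ij}})$, so $|R_{ij}|\le|A_{ij}|$. Let $x$ be a unit vector. Cauchy–Schwarz, (6), and Lemma 7 with $p_i=x_i^2$ give
$$x^\top Rx\le\Big(\sum_{t_{ij}>T}A_{ij}^2t_{ij}\Big)^{1/2}\Big(\sum_{t_{ij}>T}\frac{x_i^2x_j^2}{t_{ij}}\Big)^{1/2}\le\|W\|_F\sqrt{\frac{\gamma_k}{\mathrm eT}}.$$
This proves (4). Taking $k$ large removes the restriction on the condition number. Finally, (6) gives $\|R\|_F^2\le\|W\|_F^2/(\mathrm eT)$, which proves (5). ∎

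### A.5 The two-block family

*Proof of Proposition 5.* Since $0<\theta\le1$, the matrix $P=\theta I+(1-\theta)\Pi$ is nonnegative. Its eigenvalues are $1$ and $\theta$, so $\|\overline W\|_2=1$. Rescaling by $D_\star$ gives
$$\overline A=\begin{pmatrix}0&\sqrt\kappa\,\Pi\\P/\sqrt\kappa&0\end{pmatrix}.$$
Each row and column of $\sqrt\kappa\,\Pi$ has squared norm $\kappa/m$. For $P/\sqrt\kappa$, the corresponding value is $(1+(m-1)\theta^2)/(\kappa m)=\kappa/m$. Thus $\overline A$ is balanced. Its support is connected, which gives uniqueness of the metric.

Use the orthonormal basis $(\mathbf 1,0)/\sqrt m$, $(0,\mathbf 1)/\sqrt m$ for the plane of block-constant vectors. On this plane, both $\overline W$ and $\overline W^\top$ act as $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The symmetric part of $\overline A$ acts as $X/q_\kappa$. Together with Lemma 1, this gives
$$\omega(\overline A)=1/q_\kappa. \tag{12}$$
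The least-defect proxy of $W_\varepsilon$ therefore has curvature $\varepsilon$, with a positive eigenvector. The argument for item 3 in Appendix A.2 gives $e_{D_\star}(b)=\Theta(\varepsilon^{-1})$.

ReLU preserves block-constant vectors. For a block-constant input, the original and symmetrized recurrences started at zero thus have identical iterates. Both are contractions, so $e_I(b)=0$.

The upper bound in (10) follows from Lemma 1 with $\mu\ge1-q/q_\kappa$. For the lower bound, take $W=q\overline W$ and $r=q/q_\kappa<1$, appending isolated units with zero input if necessary. In the basis above, take the unit input $b=(\sqrt\kappa,1)/\sqrt{1+\kappa}$. The solution of $Qz=c$ is
$$z=\frac1{2\sqrt{1+\kappa}}\Big[\frac{\kappa+1}{1-r}(1,1)+\frac{\kappa-1}{1+r}(1,-1)\Big].$$
It is nonnegative, so it satisfies (2). Both vectors $D_\star^{-1/2}(1,\pm1)$ have norm $\sqrt{(1+\kappa)/\kappa}$. Hence
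$$\|\widehat x_{D_\star}\|\ge\frac{\kappa+1}{2\sqrt\kappa\,(1-r)}-\frac{\kappa-1}{2\sqrt\kappa}\ge\frac1{q_\kappa-q}-\frac{\sqrt\kappa}2.$$
Subtracting $\|x^\star\|\le1/(1-q)$ completes the proof. ∎

### A.6 Smaller exact constructions with signed weights

With signed weights, it is enough to balance the total flow at each height.

**Lemma 8.** *Suppose that, at each height, the imbalances $\sigma_i(A)$ sum to zero. Then there is an orthogonal matrix $U$ commuting with $D$ such that $U^\top AU$ is balanced.*

*Proof.* The imbalances are the diagonal entries of the symmetric matrix $AA^\top-A^\top A$. By assumption, its compression to each eigenspace of $D$ has trace zero. A traceless real quadratic form vanishes at some unit vector, and its restriction to the orthogonal complement of that vector is again traceless. By induction, each eigenspace has an orthonormal basis on which the form vanishes. Use these bases as the blocks of $U$. ∎

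Replacing $W$ by $U^\top WU$ thus makes $D$ a least-defect metric without changing $\|W\|_2$ or $\omega(A)$.

**Lemma 9.** *We have $\Gamma(n,\kappa)\ge1/q_\kappa$ if $n\ge2+\lceil\mathrm e\kappa\rceil(\lceil\log\kappa\rceil+1)$, or if $n\ge3$ and $\kappa^2\le\kappa+1$.*

*Proof.* For the first case, start with two units at heights $\log\kappa$ and $0$, with weight matrix $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Their scaled matrix has $\omega=1/q_\kappa$ and imbalances $\sigma$ and $-\sigma$, where $\sigma=\kappa-1/\kappa$.

On new units, add $m=\lceil\mathrm e\kappa\rceil$ disjoint directed paths. Each rises from height $0$ to height $\log\kappa$ in $\lceil\log\kappa\rceil$ equal steps. On every path edge $i\to j$, set $A_{ij}=\sqrt{\sigma/m}$. The corresponding entries of $W$ are at most $\sqrt{\mathrm e\sigma/m}\le1$. Since $W$ has at most one nonzero entry in each row and column, $\|W\|_2=1$. The imbalances now sum to zero at every height, and Lemma 8 applies.

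For the second case, take $D=\operatorname{diag}(\kappa,1,1)$, $s=(1+\kappa)^{-1/2}$, and $t=\sqrt\kappa\,s$. Define the column vectors
$$v=(s,t,0),\quad v'=(t,-s,0),\quad w=(t,s,0),\quad w'=(s,-t,0),\quad f=(0,0,1).$$
Set
$$W=wv^\top+(\alpha w'+\beta f)v'^\top,\qquad\alpha=\frac1s-1,\qquad\beta^2t^2=\kappa^2(1-s)^2-(1-\kappa s)^2.$$
The last expression equals $(\kappa-1)(\kappa+1-2\kappa s)$. It is nonnegative because $2\kappa s\le2\sqrt\kappa\le\kappa+1$, so $\beta$ can be chosen real.

The first row of $W$ is $(t,1-s,0)$, and its first column is $(t,1-\kappa s,\beta t)$. Therefore
$$\sigma_1(A)=\kappa(1-s)^2-\frac{(1-\kappa s)^2+\beta^2t^2}{\kappa}=0.$$
All imbalances sum to zero, so $\sigma_2(A)+\sigma_3(A)=0$ as well.

The singular values of $W$ are $1$, $\sqrt{\alpha^2+\beta^2}$, and $0$. Computing the squared norm of its first column in two ways gives
$$s^2+t^2(\alpha^2+\beta^2)=t^2+\kappa^2(1-s)^2.$$
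The assumption $\kappa^2\le\kappa+1$ is equivalent to $\kappa(1-s)\le s$. The right side is then at most $s^2+t^2=1$. Hence $\alpha^2+\beta^2\le1$ and $\|W\|_2=1$.

Finally, $Wv=w$ and $Dv=\sqrt\kappa\,w$. Testing with $D^{1/2}v$ gives
$$\omega(A)\ge\frac{v^\top DWv}{v^\top Dv}=\frac1{2st}=\frac1{q_\kappa}.$$
Apply Lemma 8 and append isolated units as needed. ∎

### A.7 Groups joined by return paths

*Proof of Proposition 6.* Let $p=p^{(k)}$, and define a strictly upper triangular $k\times k$ matrix by
$$a_{ij}=\frac{L\sqrt{p_ip_j}}{(j-i)\sqrt{\gamma_k}}\qquad(i<j).$$
Since $G(p)=\gamma_k$,
$$\sum_{i<j}(j-i)a_{ij}^2=L^2,\qquad\sum_{i<j}a_{ij}\sqrt{p_ip_j}=L\sqrt{\gamma_k}. \tag{13}$$
For $k=2,3,4$, the imbalance vectors $(\sigma_i)=(\sigma_i(a))$ are, respectively,
$$L^2(1,-1),\qquad\frac{L^2}2(1,0,-1),\qquad\frac{L^2}{460}(109,133,-133,-109).$$
For $i\le k/2$, write $i'=k+1-i$ and $d_i=i'-i$. In each case, $\sigma_{i'}=-\sigma_i<0$ and $\sum_{i\le k/2}d_i\sigma_i=L^2$.

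*Downward blocks.* Put $m_i=m_{i'}=\lceil\mathrm e\sigma_i\rceil$ for $i\le k/2$, and put $m_2=1$ when $k=3$. Create a group $V_i$ of $m_i$ units at height $(k-i)T$. For $i<j$, let every entry of $A$ in $V_i\times V_j$ equal $a_{ij}/\sqrt{m_im_j}$. Each unit of $V_i$ now has imbalance $\sigma_i/m_i$.

*Return paths.* For $i\le k/2$, match the units of $V_{i'}$ with those of $V_i$. Join each pair by a directed path from $V_{i'}$ to $V_i$ with $\lceil d_iT\rceil$ edges. Use new interior units at equally spaced heights. Give every path edge the $A$-weight $\sqrt{\sigma_i/m_i}$.

Path edges point upward and block edges point downward, so they occupy different entries. Each path cancels the imbalances at its endpoints and creates none in its interior. Thus $A$ is nonnegative and balanced. The heights define a metric $D$ of condition number $\mathrm e^{(k-1)T}$, and we set $W=D^{-1/2}AD^{1/2}$.

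*Number of units.* The paths, including their endpoints, contain
$$\sum_{i\le k/2}m_i(\lceil d_iT\rceil+1)\le\sum_{i\le k/2}(\mathrm e\sigma_i+1)d_i(T+2)=\Big(\mathrm eL^2+\sum_{i\le k/2}d_i\Big)(T+2)$$
units. The sum of the $d_i$ is $1$, $2$, or $4$, and only the case $k=3$ has one further unit. The total is at most $(\mathrm eL^2+4)(T+2)\le n$. Append isolated units to reach $n$.

*Norm of $W$.* Each path edge rises by at most one, so its $W$-weight is at most $\sqrt{\mathrm e\sigma_i/m_i}\le1$. The paths are vertex-disjoint, so their part of $W$ has spectral norm at most one. Every block edge drops by at least $T$. By (13), the block part of $W$ has Frobenius norm at most $L\mathrm e^{-T/2}$. The triangle inequality gives $\|W\|_2\le1+L\mathrm e^{-T/2}$.

When $k=2$, the block part uses only rows in $V_1$ and columns in $V_2$. The path part uses none of these rows or columns. The norm of their sum is therefore the larger of their norms. The block of $A$ itself has norm $a_{12}=L$, so $\|A\|_2\ge L$.

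*Curvature.* Let $x$ equal $\sqrt{p_i/m_i}$ on $V_i$ and zero elsewhere. It is a nonnegative unit vector. Discarding the nonnegative path terms and using (13) gives $\omega(A)\ge x^\top Ax\ge L\sqrt{\gamma_k}$. ∎

### A.8 Proof of the threshold theorem

*Proof of Theorem 4.* By Proposition 2, it suffices to estimate $\Gamma$ and $\Gamma^+$. Lemma 1 gives $\Gamma^+\le\Gamma\le1/q_\kappa$. Equation (12) and Lemma 9 give the equalities in part (a).

*Upper bounds for part (b).* Suppose $\kappa=o(N^k)$ with $k\in\{2,3\}$, and choose
$$\mathrm e^T=\max\{\kappa^{1/k},\ N/\log n\}.$$
Then $\kappa\le\mathrm e^{kT}$, $\mathrm e^T=o(N)$, and $T\sim\log n$. Since $\|W\|_F\le\sqrt n\,\|W\|_2$, Theorem 3 gives
$$\Gamma(n,\kappa)\le(1+o(1))\sqrt{\gamma_kN}.$$
Choosing $\mathrm e^T=N/\log n$ gives the same bound with $23/80$, uniformly over all $\kappa$. Together with $\Gamma\le1/q_\kappa$, these are the required upper bounds.

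*Lower bounds in the second and third cases.* Let $k=3$ or $k=4$, respectively, so that $\kappa/N^{k-1}\to\infty$. Choose
$$\mathrm e^T=\min\{\kappa^{1/(k-1)},\,n\},\qquad L^2=\frac1{\mathrm e}\Big(\frac n{T+2}-4\Big).$$
Then $\mathrm e^T/N\to\infty$, $T\sim\log n$, and $L^2\sim N$. In particular, $L\mathrm e^{-T/2}\to0$. Proposition 6 gives
$$\Gamma^+(n,\kappa)\ge\frac{L\sqrt{\gamma_k}}{1+L\mathrm e^{-T/2}}=(1-o(1))\sqrt{\gamma_kN}.$$

*Lower bound in the first case.* We must show that $\Gamma^+\ge(1-o(1))\min\{1/q_\kappa,\sqrt N/2\}$. Part (a) settles the indices with $n\ge2\lceil\kappa^2\rceil$. Along the remaining indices, $\kappa\to\infty$ and $1/q_\kappa\sim\sqrt\kappa/2$. Put
$$N'=\frac1{\mathrm e}\Big(\frac n{\log n+2}-4\Big)\sim N,\qquad L^2=\mathrm e^T=\min\{\kappa,N'\}.$$
For large $n$ we have $0<T\le\log n$, so Proposition 6 applies with $k=2$. It gives $\|W\|_2\le1$ and $\omega(A)\ge\frac12\sqrt{\min\{\kappa,N'\}}$, as required.

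Taking reciprocals proves the three cases. The uniform upper bound and the third case with $\kappa=n^3$ prove (8). ∎

For the spectral norm statement in Section 6.3, use (5) with $\mathrm e^T=N/\log n$ to obtain $\|A\|_2\le(1+o(1))\sqrt N\,\|W\|_2$. Proposition 6 with $k=2$ and $L^2=\mathrm e^T=N'$ gives a matching pair with $\|W\|_2\le1$ and $\|A\|_2\ge\sqrt{N'}$.
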